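# Limits of Active Learning with Gaussian Processes for Global Sensitivity Analysis with Many Weak Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The sensitivity indices of an expensive simulator are often estimated from a Gaussian process (GP) surrogate, with active learning deciding where to spend a budget of $n$ runs. We find the order of the best accuracy that any such strategy can reach when the number $d$ of inputs is large. The simulator is a noise-free GP path with uniform inputs. Boundedly many inputs are influential, with length scales of order one. The others are weak, with length scales of order $\sqrt d$.

For a Matérn kernel of smoothness $\nu>2$ and $d\le n\le e^{\sqrt d}$, the least relative mean squared error of the derivative-based global sensitivity measures (DGSMs), averaged over the weak inputs, is of order $(d/n)(\log d/\log n)^\nu$. For an influential input it is of order $n^{-1}(\log d/\log n)^\nu$. The same holds for unnormalized total Sobol' indices. The lower bounds cover every sequential strategy, and a non-adaptive design attains them. At budgets polynomial in $d$, no acquisition function therefore improves on crude Monte Carlo by more than a constant factor.

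The RBF kernel behaves differently. If all inputs are weak, $d+1$ one-at-a-time runs give relative mean squared error of order $1/d$, and no strategy improves this order with $d(d-1)/4$ runs.

## 1 Introduction

Simulators used in engineering and environmental science have many inputs and can be run only a few times. Global sensitivity analysis quantifies the role of each input, for instance through Sobol' indices or DGSMs [17], and a GP surrogate makes these quantities computable from a small design [4]. Belakaria et al. [2] introduced acquisition functions that enrich the design for the purpose of estimating DGSMs. Lambert, Helbert and Lauvernet [12] improved on them by using the joint posterior law of the gradient over the whole domain. They consider Matérn and RBF kernels and test their criteria with a total budget of $15d$ runs. They also observe that the differences between strategies in the estimation of Sobol' indices shrink as $d$ grows. This raises the question of how much a better acquisition function could still gain, at such budgets, when $d$ is large.

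Existing theory addresses other regimes. Stepwise uncertainty reduction is consistent under general conditions [1]. Optimal rates for approximation and integration are known in fixed dimension [3, 15, 19], but their constants depend on $d$, so they do not describe budgets such as $15d$. In high dimension, El Karoui [6] and Ghorbani et al. [7] showed that the high-degree part of a kernel acts as a nugget, which limits what kernel regression can learn. Their arguments use the near-orthogonality of random design points. Gradient-based criteria, however, place points in pairs and small clusters [2, 12], and we shall see that clusters can remove the nugget. Lower bounds for arbitrary nodes follow from Vybíral's variant of the Schur product theorem [20], sharpened by Khare [10] and applied to quadrature in [8, 11]. Those bounds concern a single linear functional. Sensitivity analysis involves $d$ quadratic functionals that compete for the same runs, and their posterior variances depend on the observed values.

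We prove a lower bound that is explicit in $n$ and $d$ and holds for every sequential design, for Matérn GP paths with many weak inputs. When $\nu>2$ we construct a design that attains it, logarithmic factor included. To our knowledge, no dimension-explicit bound of this kind was known for these indices under a GP prior. We then show that the bound fails for the RBF kernel, and find the correct order for that kernel on a sequence of polynomial budget ranges. Section 2 describes the model and Section 3 the estimation problem. The results are stated in Section 4 and proved in the appendices.

## 2 Background on Gaussian process regression

### 2.1 Kernels

The simulator is a path of a centered GP $\eta$ on $\mathbb R^d$ with unit variance, observed without noise. The input $X$ is uniform on $\mathcal X=[0,1]^d$. The covariance is $\Psi(r)$, where $r^2=\sum_j(x_j-x_j')^2/\theta_j^2$. For the RBF kernel, $\Psi(r)=e^{-r^2/2}$. The Matérn kernel of smoothness $\nu$ is the Gaussian scale mixture

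$$
\Psi(r)=\int_0^\infty e^{-tr^2/2}\,w(t)\,dt,\qquad w(t)=\frac{\nu^\nu}{\Gamma(\nu)}\,t^{-\nu-1}e^{-\nu/t}. \tag{1}
$$

The Matérn kernel of [12] corresponds to $\nu=5/2$. Paths are $C^1$ if $\nu>1$ and $C^2$ if $\nu>2$.

### 2.2 Length scales in high dimension

Fix $L\ge1$. Throughout, $\{1,\dots,d\}$ is split into a possibly empty set $\mathcal I$ of *influential* inputs and a set $\mathcal W$ of *weak* inputs, with

$$
|\mathcal I|\le L,\qquad L^{-1}\le\theta_j\le L\ \ (j\in\mathcal I),\qquad L^{-1}\sqrt d\le\theta_j\le L\sqrt d\ \ (j\in\mathcal W). \tag{2}
$$

In particular $\sum_j\theta_j^{-2}\le2L^3$. Each weak input carries a share of order $1/d$ of the expected squared gradient, and together they carry a share of order one. Length scales of order $\sqrt d$ are also the choice advocated for high-dimensional GP models in [9].

The symbols $c$, $C$ and $d_0$ denote positive constants that may change from line to line. They depend only on $(L,\nu)$ for Matérn kernels. For the RBF kernel they depend only on $L$ and on the integer $q$ of Proposition 4.3.

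## 3 Active learning for sensitivity indices

### 3.1 Sensitivity measures

The DGSM and the unnormalized total Sobol' index of input $j$ are

$$
D_j=\mathbb E_X\big[(\partial_j\eta(X))^2\big],\qquad V_j=\mathbb E_X\big[\operatorname{Var}_X(\eta(X)\mid X_{\sim j})\big].
$$

Dividing $V_j$ by $\operatorname{Var}_X\eta(X)$ gives the usual total index. We write $T$ for either family, $D$ or $V$. Both have prior mean of order $\theta_j^{-2}$, since $1-\Psi(r)\asymp r^2$ on $[0,L]$ for the RBF kernel and for $\nu>1$.

### 3.2 Strategies and their error

A *strategy with budget $n$* chooses at most $n$ points one after another. Each point is a measurable function of the previous observations and of a random seed independent of $\eta$. The strategy then returns estimates $\widehat T_j$ computed from the data and the seed.

This covers every acquisition function in [2, 12], with any initial design, reference set, number of fantasies, chunking or refitting of hyperparameters. A strategy may use the true hyperparameters. It is *non-adaptive* if its points do not depend on the observations.

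We measure relative mean squared errors by

$$
\mathcal E_j=\theta_j^4\,\mathbb E\big[(\widehat T_j-T_j)^2\big],\qquad \mathcal E(J)=\frac1{|J|}\sum_{j\in J}\mathcal E_j,
$$

where the expectation is over $\eta$ and the seed.

### 3.3 Crude Monte Carlo

The baseline uses no surrogate. It gives input $j$

$$
n_j=\big\lfloor n/(48L^3\theta_j^2)\big\rfloor \tag{3}
$$

independent uniform points. For $D_j$ it averages squared difference quotients with a small step. For $V_j$ it averages half the squared change of $\eta$ when coordinate $j$ is resampled. It returns $0$ if $n_j=0$. The averaged terms and $T_j$ have second moments at most $C\theta_j^{-4}$, so

$$
\mathcal E_j\le C\theta_j^2/n. \tag{4}
$$

This bound is of order $d/n$ for a weak input and $1/n$ for an influential one.

## 4 Limits of active learning

### 4.1 A lower bound for Matérn kernels

**Proposition 4.1.** *Consider a Matérn kernel with $\nu>1$ and length scales satisfying (2). Let $T\in\{D,V\}$, $d\ge d_0$ and $d\le n\le e^{\sqrt d}$. For every strategy with budget $n$ and every nonempty $J\subset\{1,\dots,d\}$,*

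$$
\mathcal E(J)\ \ge\ c\,\frac{|J|}{n}\left(\frac{\log d}{\log n}\right)^{\nu}.
$$

*This holds even if the strategy may evaluate $\eta$ anywhere in $\mathbb R^d$.*

The proof is in Appendix B. For each input we build a perturbation of the simulator that changes its index. On any $n$ points, all $d$ perturbations can be imitated by high-degree functions that have almost no first-order effect on the indices. The squared norms of these imitations, in a suitable space, sum to at most $n$, however the points cluster. Because this is a bound on the sum, the inputs must share the budget, which gives the factor $|J|$. The logarithmic factor is the weight that (1) puts on degrees of order $\log n/\log d$.

**Remark 4.1.** For $T=D$, the proof uses the input law only through the three estimates (6) in Appendix A. After centering $X$ at its mean, Hoeffding's inequality gives these estimates whenever $X\in[0,1]^d$ consists of independent groups of at most $L$ inputs, each input having variance at least $1/L$. The lower bound for DGSMs therefore extends to such dependent inputs.

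### 4.2 A non-adaptive design that attains the bound

**Proposition 4.2.** *Consider a Matérn kernel with $\nu>2$ and length scales satisfying (2). Let $T\in\{D,V\}$, $d\ge d_0$ and $d\le n\le e^{\sqrt d}$. There is a randomized non-adaptive strategy with at most $n$ points, all in $\mathcal X$, such that for every $j$,*

$$
\mathcal E_j\ \le\ C\,\frac{\theta_j^2}{n}\left(\frac{\log d}{\log n}\right)^{\nu}.
$$

The proof is in Appendix C. The two propositions match for $J=\mathcal W$ and for every nonempty $J\subset\mathcal I$. They also settle the order of the error criterion of [12], namely $\mathrm{RMSE}_{\mathrm{DGSM}}^2=d^{-1}\sum_j(\widehat D_j-D_j)^2$. Taking $J=\mathcal W$ in the lower bound and summing the upper bound over $j$ gives, under the assumptions of Proposition 4.2,

$$
\inf_{\text{strategies}}\mathbb E\big[\mathrm{RMSE}_{\mathrm{DGSM}}^2\big]\ \asymp\ \frac1{dn}\left(\frac{\log d}{\log n}\right)^{\nu}.
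$$

### 4.3 The RBF kernel

For the RBF kernel, random designs are still held to the Monte Carlo order, but a single cluster of points does much better.

**Proposition 4.3.** *Consider the RBF kernel with length scales satisfying (2) and $\mathcal I=\varnothing$. Let $T\in\{D,V\}$, fix an integer $q\ge1$, and let $d\ge d_0$.*

1. *A deterministic non-adaptive strategy with at most $(1+qd)^q$ points of $\mathcal X$ has $\mathcal E_j\le Cd^{-q}$ for every $j$. For $q=1$, its design is the center of $\mathcal X$ together with one small step along each axis.*
2. *Every strategy with budget $n\le\frac12\binom d{q+1}$ has $\mathcal E(\mathcal W)\ge cd^{-q}$.*
3. *If $d\le n\le d^{q+1}$, every estimator based on $n$ independent uniform points has $\mathcal E(\mathcal W)\ge cd/n$.*

The proof is in Appendix D. The optimal error is thus a staircase: it has order $d^{-q}$ throughout the range $(1+qd)^q\le n\le\frac12\binom d{q+1}$. With $q=1$, random sampling needs at least $cd^2$ runs to match $d+1$ one-at-a-time runs.

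One-at-a-time designs are commonly criticized as uninformative about global indices [16]. With weak inputs, the RBF prior makes them asymptotically sufficient. Under a Matérn prior with $\nu>1$, no design of size $O(d)$ is.

**Rule of thumb for the budget.** Take the Matérn-$5/2$ kernel, assume (2) with $d\ge d_0$, and let $n=\alpha d$ with $1\le\alpha\le d$. The optimal value of $\mathcal E(\mathcal W)$ is then of order $1/\alpha$, which crude Monte Carlo already achieves by (4). At $n=15d$ it stays bounded away from zero as $d\to\infty$, whatever the acquisition function. More generally, for $d\le n\le\min(d^\gamma,e^{\sqrt d})$, the gain over crude Monte Carlo is at most $C\gamma^{5/2}$, both on $\mathcal W$ and on each influential input.

## 5 Conclusion

For Matérn paths with $\nu>2$ and many weak inputs, the best error for DGSMs and unnormalized total Sobol' indices is the Monte Carlo order multiplied by $(\log d/\log n)^\nu$, over the whole range $d\le n\le e^{\sqrt d}$. Adaptivity is not needed to reach it. At polynomial budgets, acquisition functions can therefore improve on crude Monte Carlo only through constants. The choice between the Matérn and RBF priors matters more: when all inputs are weak, it changes the optimal error at $n=15d$ by a factor of order $d$.

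These results concern average errors under the prior, and the upper bounds use exact evaluations at close points. The constants are not optimized and the proof gives a very large $d_0$. The results therefore do not quantify the gains observed for $d\le15$ in [12]. Sharp constants and normalized Sobol' indices are left open.

## A Posterior variance of the indices

### A.1 Rescaling

Put $z_j=(x_j-\frac12)/\theta_j$ and $f(z)=\eta(x)$, and let $g_t(z,z')=e^{-t|z-z'|^2/2}$. The covariance of $f$ is $k=g_1$ in the RBF case and $k=\int g_t\,w(t)\,dt$ in the Matérn case. The input $Z$ is uniform on $\mathcal Z=\prod_j[-a_j,a_j]$, where $a_j=1/(2\theta_j)$. Write $v_j=\operatorname{Var}Z_j=a_j^2/3$.

Both indices come from a symmetric positive semidefinite form

$$
b_j(u,\tilde u)=\mathbb E_U\big[\partial_ju(U)\,\partial_j\tilde u(\tilde U)\big]. \tag{5}
$$

For $T=D$, take $U=\tilde U=Z$. Then $b_j(f,f)=\theta_j^2D_j$.

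For $T=V$, take $U_i=\tilde U_i=Z_i$ for $i\ne j$. Draw $(U_j,\tilde U_j)$ independently of these, with density $v_j^{-1}\big(F_j(y\wedge\tilde y)-F_j(y)F_j(\tilde y)\big)$, where $F_j$ is the distribution function of $Z_j$. Hoeffding's covariance identity gives $b_j(u,\tilde u)=v_j^{-1}\mathbb E_Z\operatorname{Cov}(u(Z),\tilde u(Z)\mid Z_{\sim j})$, so $b_j(f,f)=12\theta_j^2V_j$.

Up to an absolute constant, $\mathcal E_j$ is therefore the mean squared error for $b_j(f,f)$. In both cases $U$ and $\tilde U$ have the same law on $\mathcal Z$, with independent symmetric coordinates. We write $(U',\tilde U')$ for an independent copy of $(U,\tilde U)$.

Define

$$
\omega(z,z')=\sum_{i\in\mathcal W}z_iz_i',\qquad \rho(z)=\omega(z,z),\qquad R^2=L^3,\qquad\rho_0=\frac1{24L^2}.
$$

The sums $\omega(U,U')$ and $\rho(U)$ have independent terms bounded by $C/d$. The first is centered, and the second has mean at least $(d-L-1)/(12L^2d)$. By (2) and Hoeffding's inequality, for $d\ge d_0$ and every integer $m\ge1$,

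$$
|z|\le R\ \text{ on }\mathcal Z,\qquad \mathbb P\big(\rho(U)<\rho_0\big)\le e^{-cd},\qquad \mathbb E\,\omega(U,U')^{2m}\le(Cm/d)^m. \tag{6}
$$

### A.2 Reproducing kernels

For a positive semidefinite kernel $K$, let $H(K)$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|_K$. We write $H=H(k)$ and $\|\cdot\|=\|\cdot\|_k$. The relation $K\preceq K'$ means that $K'-K$ is positive semidefinite. We use three standard facts.

- By Schur's theorem, $\preceq$ is preserved under pointwise products of positive semidefinite kernels.
- We have $\|u\|_K^2\le A$ if and only if $u(z)u(z')\preceq AK(z,z')$. Hence $K\preceq\kappa K'$ implies $\|u\|_{K'}^2\le\kappa\|u\|_K^2$.
- If $\|u_\lambda\|_{K_\lambda}^2\le A$ for every value of a parameter $\lambda$, then the averages over $\lambda$ satisfy $\|\bar u\|_{\bar K}^2\le A$. This follows from the previous fact and Jensen's inequality.

Let $\partial_j'$ denote differentiation in the second argument. For a $C^2$ kernel $K$ and a $C^1$ function $u$, the reproducing property gives

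$$
\sup_{\|r\|_K\le1}b_j(u,r)^2=\mathbb E_U\big[\partial_ju(U)\,\partial_ju(U')\,\partial_j\partial_j'K(\tilde U,\tilde U')\big]. \tag{7}
$$

For $u\in C^1$, define $B_ju\in H$ by $\langle B_ju,r\rangle=b_j(u,r)$ for all $r\in H$. On $H$, the operator $B_j$ is positive with trace $\mathbb E\,b_j(f,f)\le C$.

### A.3 Two bounds

Given a design, let $P$ be the orthogonal projection of $H$ onto the functions that vanish on it. Let $\mathcal D$ denote the data together with the seed.

**Lemma A.1.** *For every strategy,*

$$
2\,\mathbb E\|PB_jP\|_{\mathrm{HS}}^2\ \le\ 2\,\mathbb E\|PB_jf\|^2\ \le\ \mathbb E\operatorname{Var}\big(b_j(f,f)\mid\mathcal D\big)\ \le\ 4\,\mathbb E\|PB_jf\|^2.
$$

*Proof.* Each design point is a function of the seed and of earlier observations. Conditioning one observation at a time shows that the posterior is given by the usual kriging formulas at the realized design (see [1]). Thus, given $\mathcal D$, we may write $f=\mu+\sum_l\xi_le_l$. Here $\mu\in H$, the $\xi_l$ are independent standard normal variables, and $(e_l)$ is an orthonormal basis of $PH$. The moment formulas for Gaussian quadratic forms give

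$$
\operatorname{Var}(b_j(f,f)\mid\mathcal D)=4\|PB_j\mu\|^2+2\|PB_jP\|_{\mathrm{HS}}^2,
$$

$$
\mathbb E\big[\|PB_jf\|^2\mid\mathcal D\big]=\|PB_j\mu\|^2+\|PB_jP\|_{\mathrm{HS}}^2.
$$

Compare the two and take expectations. ∎

The expected posterior variance is the least mean squared error of any estimator. The next lemma bounds $\sum_j\|PB_jf\|^2$ from below path by path, so it applies to designs that depend on $f$.

**Lemma A.2.** *Let $K\preceq\kappa k$ be a $C^2$ positive semidefinite kernel, and let $s_1,\dots,s_d\in H$ satisfy $\|s_j\|^2\le\kappa n/d$. Set*

$$
G_j=b_j(f,s_j),\qquad N_j=\sup_{\|r\|_K\le1}|b_j(f,r)|.
$$

*Suppose that there are $r_j\in H(K)$, with $r_j=s_j$ on the design, such that $\sum_j\|r_j\|_K^2\le n$. Then, for every $J$,*

$$
2\kappa\sum_{j\in J}\|PB_jf\|^2\ \ge\ \frac1{4n}\Big(\sum_{j\in J}|G_j|\Big)^2-\sum_{j\in J}N_j^2. \tag{8}
$$

*Moreover, $G_j$ is centered normal with variance $\|B_js_j\|^2$, and $\mathbb EN_j^2\le C\,\mathbb E|\partial_j\partial_j'K(U,U')|$.*

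*Proof.* Put $u_j=s_j-r_j$ and $\ell_j=\|r_j\|_K^2+n/d$. Then $Pu_j=u_j$, $\|u_j\|^2\le2\kappa\ell_j$ and $\sum_j\ell_j\le2n$. Since $G_j=\langle PB_jf,u_j\rangle+b_j(f,r_j)$,

$$
\tfrac12G_j^2\le2\kappa\ell_j\|PB_jf\|^2+\ell_jN_j^2.
$$

Divide by $\ell_j$ and sum over $J$. Cauchy–Schwarz gives $\sum_JG_j^2/\ell_j\ge(\sum_J|G_j|)^2/(2n)$, and (8) follows.

The variance of $G_j$ is the right side of (7) with $u=s_j$ and $K=k$. The bound on $\mathbb EN_j^2$ follows from (7) with $u=f$, because $\mathbb E(\partial_jf(z))^2\le C$. ∎

## B Proof of Proposition 4.1

We construct $K$ and $s_1,\dots,s_d$ for which the hypothesis of Lemma A.2 holds on every design of at most $n$ points. We then bound the right side of (8).

### B.1 Simultaneous interpolation

Inequality (9) below is an instance of the Vybíral–Khare inequality ([20] and [10, Theorem A]), applied to tensor products of vectors. We include the short trace argument, which is Khare's.

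**Lemma B.1.** *Let $M_\lambda$ be positive semidefinite kernels and $\phi_\lambda:\mathbb R^d\to\mathbb R^d$ be maps, both continuous in a parameter $\lambda$ that ranges over a compact interval. Let $K$ and $s=(s_1,\dots,s_d)$ be the averages over $\lambda$ of*

$$
K_\lambda(z,z')=\langle\phi_\lambda(z),\phi_\lambda(z')\rangle\,M_\lambda(z,z')^2,\qquad s_\lambda(z)=\phi_\lambda(z)\,M_\lambda(z,z).
$$

*For any $z^1,\dots,z^n\in\mathbb R^d$ there are $r_j\in H(K)$ with $r_j(z^i)=s_j(z^i)$ for all $i,j$ and $\sum_j\|r_j\|_K^2\le n$.*

*Proof.* Fix $\lambda$ and $y^1,\dots,y^n\in\mathbb R^d$. Choose vectors $\beta_i\in\mathbb R^n$ with $\langle\beta_i,\beta_l\rangle=M_\lambda(z^i,z^l)$. The square matrix

$$
A=\sum_{i=1}^n(y^i\otimes\beta_i)\,(\phi_\lambda(z^i)\otimes\beta_i)^\top
$$

has rank at most $n$, so $(\operatorname{Tr}A)^2\le n\|A\|_F^2$. Expanding both sides gives

$$
\Big(\sum_i\langle y^i,s_\lambda(z^i)\rangle\Big)^2\le n\sum_{i,l}\langle y^i,y^l\rangle K_\lambda(z^i,z^l). \tag{9}
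$$

By Jensen's inequality, (9) also holds for $s$ and $K$. Hence the linear functional

$$
\Big(\sum_iy_j^iK(\cdot,z^i)\Big)_{j\le d}\longmapsto\sum_{i,j}y_j^is_j(z^i)
$$

is well defined on a finite-dimensional subspace of $H(K)^d$ and has norm at most $\sqrt n$. Its Riesz representative $(r_1,\dots,r_d)$ has the required properties. ∎

### B.2 Construction of the kernel

Let $Q\ge2$ be an integer. Put $\lambda_0=1/\rho_0$ and $\varepsilon=1/(4\lambda_0R^2)$. The parameter $\lambda$ is uniform on $[\lambda_0,2\lambda_0]$, and a bar denotes averaging over $\lambda$. Note that $\varepsilon\lambda|z|^2\le1/2$ on $\mathcal Z$.

Since $w(t)\ge ct^{-\nu-1}$ for $t\ge\varepsilon\lambda_0$, we have, for every real $m\ge\varepsilon$,

$$
\overline{g_{m\lambda}}=\frac1{m\lambda_0}\int_{m\lambda_0}^{2m\lambda_0}g_t\,dt\ \preceq\ Cm^\nu k. \tag{10}
$$

This is the step that fails for the RBF kernel.

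Let $g_t^{\mathcal I}$ and $g_t^{\mathcal W}$ be the factors of $g_t$ that involve the influential and the weak coordinates. Set

$$
h_\lambda=g_\lambda e^{-\lambda\omega}=g_\lambda^{\mathcal I}(z,z')\,e^{-\lambda\rho(z)/2}e^{-\lambda\rho(z')/2}.
$$

Both $h_\lambda$ and $g_\lambda-h_\lambda=h_\lambda(e^{\lambda\omega}-1)$ are positive semidefinite. Define

$$
M_\lambda=\sum_{i=Q}^{2Q}\binom{2Q}i(g_\lambda-h_\lambda)^ih_\lambda^{2Q-i},\qquad \phi_\lambda(z)=\sqrt{\varepsilon\lambda}\;z\,e^{-\varepsilon\lambda|z|^2/2}.
$$

On the diagonal, $M_\lambda(z,z)=p_Q(e^{-\lambda\rho(z)})$, where

$$
p_Q(y)=\sum_{i=Q}^{2Q}\binom{2Q}i(1-y)^iy^{2Q-i}=\mathbb P\big(\mathrm{Bin}(2Q,1-y)\ge Q\big).
$$

This polynomial is nonnegative and nonincreasing on $[0,1]$, and is at least $1/2$ on $[0,1/2]$. The absolute values of its coefficients sum to at most $9^Q$.

**Lemma B.2.** *Let $K$ and $s_j$ be obtained from these $M_\lambda$ and $\phi_\lambda$ as in Lemma B.1, and define $G_j$ and $N_j$ as in Lemma A.2. For $d\ge d_0$ and every $j$:*

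1. $K\preceq CQ^\nu k$;
2. $\|s_j\|^2\le C\,100^Q$;
3. $\mathbb E|G_j|\ge c$;
4. $\mathbb EN_j^2\le(CQ/d)^{Q-1}$.

*The constants do not depend on $Q$.*

*Proof.* **1.** The binomial theorem gives $M_\lambda\preceq g_\lambda^{2Q}$. The kernel $\langle\phi_\lambda(z),\phi_\lambda(z')\rangle$ is the degree-one term in the expansion of $g_{\varepsilon\lambda}$ in powers of $\langle z,z'\rangle$, so it is $\preceq g_{\varepsilon\lambda}$. Hence $K_\lambda\preceq g_{(4Q+\varepsilon)\lambda}$. Now apply (10).

**2.** Expanding $p_Q$ writes $s_j$ as a linear combination of the averages of $\phi_{\lambda,j}\,e^{-m\lambda\rho}$, $0\le m\le2Q$, with total absolute weight at most $9^Q$. The function $\phi_{\lambda,j}$ has norm at most one in $H(g_{\varepsilon\lambda})$, and $e^{-m\lambda\rho}$ has norm one in $H(g_{2m\lambda}^{\mathcal W})$. With $t=(2m+\varepsilon)\lambda$, their product has norm at most one for the kernel $g_{\varepsilon\lambda}^{\mathcal I}g_t^{\mathcal W}$.

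Comparing Gaussian spectral densities gives

$$
g_{\varepsilon\lambda}^{\mathcal I}\preceq\big(t/(\varepsilon\lambda)\big)^{|\mathcal I|/2}g_t^{\mathcal I}\preceq CQ^{L/2}g_t^{\mathcal I}.
$$

So the product has squared norm at most $CQ^{L/2}$ in $H(g_t)$. By (10), its average has squared norm at most $CQ^{\nu+L/2}$ in $H$. Therefore $\|s_j\|^2\le C\,81^QQ^{\nu+L/2}\le C\,100^Q$.

**3.** On $\mathcal Z$,

$$
\partial_j\phi_{\lambda,j}(z)=\sqrt{\varepsilon\lambda}\,(1-\varepsilon\lambda z_j^2)\,e^{-\varepsilon\lambda|z|^2/2}\ge c.
$$

The function $p_Q(e^{-\lambda\rho})$ is nondecreasing in $|z_j|$, and $\phi_{\lambda,j}$ has the sign of $z_j$. Hence $\phi_{\lambda,j}\,\partial_j[p_Q(e^{-\lambda\rho})]\ge0$. Also $p_Q(e^{-\lambda\rho})\ge1/2$ when $\rho\ge\rho_0$. It follows that $\partial_js_j\ge c\,\mathbf 1_{\{\rho\ge\rho_0\}}$ on $\mathcal Z$.

By (5) and (6), $b_j(s_j,\bar\phi_j)\ge c$. By (10), $\|\bar\phi_j\|\le C$. Thus $\|B_js_j\|\ge c$, and $\mathbb E|G_j|=\sqrt{2/\pi}\,\|B_js_j\|\ge c$.

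**4.** For a smooth function $F$ on $\mathcal Z^2$, let $[F]$ be the sum of the supremum norms of $F$, $\partial_jF$, $\partial_j'F$ and $\partial_j\partial_j'F$. Leibniz' rule gives $[F_1F_2]\le[F_1][F_2]$.

Write $g_\lambda-h_\lambda=\omega\chi_\lambda$, where $\chi_\lambda=h_\lambda(e^{\lambda\omega}-1)/\omega$ is smooth. Since $|z|,|z'|\le R$, each of $\omega$, $g_\lambda$, $h_\lambda$, $\chi_\lambda$ and $\langle\phi_\lambda(z),\phi_\lambda(z')\rangle$ satisfies $[\,\cdot\,]\le C$. Every term of $M_\lambda$ contains the factor $\omega^Q$, and the binomial coefficients sum to at most $4^Q$. Therefore $K=\omega^{2Q}F$ with $[F]\le C^Q$, and

$$
|\partial_j\partial_j'K|\le C^Q\omega^{2Q-2}\quad\text{on }\mathcal Z^2.
$$

The claim follows from the last assertion of Lemma A.2 and from (6). ∎

### B.3 Choice of the degree

Let $\Lambda=\log n/\log d$, so that $1\le\Lambda\le\sqrt d$. Take $Q=\lceil7\Lambda\rceil\le8\Lambda$. For $d\ge d_0$ we have $CQ/d\le d^{-1/3}$ and $d\ge100^8$. Lemma B.2 then gives

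$$
\mathbb EN_j^2\le d^{-(Q-1)/3}\le n^{-2},\qquad \|s_j\|^2\le C\,100^8\,(100^8)^{\Lambda-1}\le Cd^{\Lambda-1}=\frac{Cn}d.
$$

By Lemma B.1, Lemma A.2 applies with $\kappa=CQ^\nu$ to every design of at most $n$ points. In particular it applies to the design that the strategy produces on each path. The right side of (8) does not depend on the design. Taking expectations and using Jensen's inequality,

$$
CQ^\nu\sum_{j\in J}\mathbb E\|PB_jf\|^2\ \ge\ \frac{c|J|^2}n-\frac{|J|}{n^2}\ \ge\ \frac{c|J|^2}{2n},
$$

since $n\ge d_0$. Lemma A.1 now gives $\mathcal E(J)\ge c|J|\Lambda^{-\nu}/n$. ∎

## C Proof of Proposition 4.2

We use the classical device of approximating $f$ and correcting by Monte Carlo [13]. The main point is to arrange that one common sample serves all $d$ inputs in the dominant correction term.

### C.1 The pilot design

The following lemma uses a determinant argument of the kind developed for greedy algorithms in [5].

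**Lemma C.1.** *For $d\ge d_0$ and every integer $Q\ge1$, there is a fixed design of at most $d^{2Q}$ points of $\mathcal Z$ whose posterior mean $\mu$ and residual $\zeta=f-\mu$ satisfy*

$$
\mathbb E(\partial_j^p\zeta(z))^2\le CQ^{p-\nu},\qquad\mathbb E(\partial_j^p\mu(z))^2\le C \tag{11}
$$

*for all $z\in\mathcal Z$, all $j$ and $p\in\{0,1,2\}$.*

*Proof.* The second bound holds because $\partial_j^p\mu(z)$ is a conditional expectation of $\partial_j^pf(z)$ and $\nu>2$.

For the first, fix $j$ and $p$ and put $F=\partial_j^pf$. By (1), the covariance of $F$ is

$$
\mathbb E\big[t^p\gamma_j^{2p}\,e^{\mathrm i\sqrt t\langle\gamma,z-z'\rangle}\big],
$$

where $t$ has density $w$ and $\gamma$ is an independent standard normal vector. Let $S\le(d+1)^{Q-1}$ be the dimension of the space of polynomials of degree less than $Q$.

If $t\le t_0:=Q/(8e^2R^2)$, approximate $e^{\mathrm i\sqrt t\langle\gamma,z\rangle}$ by its Taylor polynomial of degree $Q-1$. The squared error is at most $t^Q\langle\gamma,z\rangle^{2Q}/Q!^2$. By Cauchy–Schwarz and $Q!\ge(Q/e)^Q$,

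$$
\mathbb E_\gamma\Big[\gamma_j^{2p}\,\frac{t^Q\langle\gamma,z\rangle^{2Q}}{Q!^2}\Big]\le C\Big(\frac{4e^2R^2t}Q\Big)^Q\le C2^{-Q}.
$$

If $t>t_0$, approximate by zero. At each $z\in\mathcal Z$, the squared error weighted by $t^p\gamma_j^{2p}$ then has expectation at most

$$
C2^{-Q}+C\int_{t_0}^\infty t^pw(t)\,dt\le\delta:=CQ^{p-\nu}.
$$

Let $\Gamma$ be the covariance matrix of $F$ at any $m>S$ points of $\mathcal Z$. Project onto the orthogonal complement of the vectors of polynomial values at these points. The compression of $\Gamma$ has trace at most $m\delta$. Hence the eigenvalues of $\Gamma$ other than the $S$ largest sum to at most $m\delta$. All the eigenvalues sum to at most $Cm$.

Take $m=2QS$ and choose the points successively to maximize the conditional variance of $F$. These variances do not depend on the observations. They are nonincreasing and their product is $\det\Gamma$. Put $\vartheta=S/m=1/(2Q)$. By the arithmetic–geometric mean inequality, the largest remaining conditional variance is at most

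$$
(\det\Gamma)^{1/m}\le\Big(\frac C\vartheta\Big)^\vartheta\Big(\frac\delta{1-\vartheta}\Big)^{1-\vartheta}\le C\delta,
$$

because $\delta^{-\vartheta}\le CQ^{\nu/(2Q)}\le C$.

The corresponding linear predictor has coefficients bounded on $\mathcal Z$. Each observation of $F$ is a mean-square limit of divided differences of $f$ on at most three points of $\mathcal Z$. A small enough step therefore at most doubles the bound.

Finally, take the union of these designs over the $2d+1$ processes $F$. It has at most $6Q(2d+1)(d+1)^{Q-1}\le d^{2Q}$ points, and $\partial_j^p\mu$ is at least as accurate as the predictor just constructed. ∎

Let $\Lambda=\log n/\log d$. If $\Lambda\ge4$, use this pilot design with $Q=\lfloor\Lambda/4\rfloor$, which costs at most $\sqrt n$ runs. If $\Lambda<4$, use the empty design, for which (11) holds with $Q=1$ and $\mu=0$. In both cases $\Lambda/8\le Q\le\sqrt d$, and $\mu$ and $\zeta$ are independent Gaussian processes.

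### C.2 The correction

We have $b_j(f,f)=b_j(\mu,\mu)+2b_j(\mu,\zeta)+b_j(\zeta,\zeta)$, and the first term is known. Let $Z^*$ be $Z$ with coordinate $j$ resampled independently. We construct $Y_j$ and $Y_j^*$ such that

$$
2b_j(\mu,\zeta)+b_j(\zeta,\zeta)=\mathbb E[Y_j+Y_j^*\mid f],\qquad \mathbb EY_j^2\le C\theta_j^2Q^{-\nu},\qquad\mathbb E(Y_j^*)^2\le CQ^{-\nu}. \tag{12}
$$

The variable $Y_j$ will be a known function of $Z$ times $\zeta(Z)$, so a single run yields $Y_j$ for all $j$. The moment bounds below use (11), the independence of $\mu$ and $\zeta$, Gaussian fourth moments, and $Q^{2-2\nu}\le Q^{-\nu}$.

*Total indices.* Take

$$
Y_j=\frac2{v_j}\big(\mu(Z)-\mathbb E_Z[\mu(Z)\mid Z_{\sim j}]\big)\zeta(Z),\qquad Y_j^*=\frac{(\zeta(Z)-\zeta(Z^*))^2}{2v_j}.
$$

Along coordinate $j$, increments of $\mu$ have variance at most $Cv_j$, and increments of $\zeta$ have variance at most $Cv_jQ^{1-\nu}$. This proves (12).

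*DGSM of an influential input.* Integration by parts in $z_j$ leads to

$$
Y_j=-2\,\partial_j^2\mu(Z)\,\zeta(Z),\qquad Y_j^*=(\partial_j\zeta(Z))^2+\frac1{a_j}\big[\partial_j\mu\;\zeta\big]_{z_j=-a_j}^{z_j=a_j},
$$

where the other coordinates in the bracket are those of $Z$. Since $a_j\asymp1$, (12) holds.

*DGSM of a weak input.* Here the boundary term would have too large a variance, so we remove it with a weight. Let $\tau(z)=\frac32(1-z_j^2/a_j^2)$. This function has mean one, vanishes at $z_j=\pm a_j$, and satisfies $|\partial_j\tau|\le3/a_j$. Put $\psi=\partial_j\mu\,\partial_j\zeta$ and

$$
Y_j=-2\,\partial_j(\tau\,\partial_j\mu)(Z)\,\zeta(Z),\qquad Y_j^*=(\partial_j\zeta(Z))^2+2(1-\tau(Z))\big(\psi(Z)-\psi(Z^*)\big).
$$

Integration by parts gives $\mathbb E[Y_j\mid f]=2\,\mathbb E_Z[\tau\psi]$. The term containing $\psi(Z^*)$ has conditional mean zero, because $Z_j$ is independent of $Z^*$. This proves the identity in (12). The bound on $Y_j$ follows from $a_j^{-1}=2\theta_j$. Finally, (11) gives $\mathbb E(\partial_j\psi(z))^2\le CQ^{2-\nu}$, so

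$$
\mathbb E\big(\psi(Z)-\psi(Z^*)\big)^2\le Ca_j^2Q^{2-\nu}\le CQ^{-\nu},
$$

where we used $a_j^2\le C/d$ and $Q^2\le d$.

### C.3 The estimator

Draw $n_0=\lfloor n/4\rfloor$ uniform points, shared by all inputs. For each $j$, draw in addition $n_j$ independent pairs $(Z,Z^*)$, with $n_j$ as in (3). Estimate $b_j(f,f)$ by $b_j(\mu,\mu)$ plus the sample means of $Y_j$ and $Y_j^*$. If $n_j\ge1$, the mean squared error is, by (12), at most

$$
\frac{C\theta_j^2Q^{-\nu}}{n_0}+\frac{CQ^{-\nu}}{n_j}\le\frac{C\theta_j^2\Lambda^{-\nu}}n.
$$

Replace each required value of $\partial_jf$ by a difference quotient inside $\mathcal Z$. These quotients converge in $L^4$, uniformly in the point, so a small enough deterministic step at most doubles the bound.

If $n_j=0$, return $0$. In that case $n\le C\theta_j^2\le Cd$ and $\Lambda\le2$, so the required bound follows from $\mathbb E\,b_j(f,f)^2\le C$.

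Each pair uses at most six runs. The total is at most $\sqrt n+n/4+6\sum_jn_j\le n$, and no point depends on the observations. ∎

## D Proof of Proposition 4.3

Put $\varphi_l(y)=y^le^{-y^2/2}/\sqrt{l!}$ and $\varphi_\alpha(z)=\prod_i\varphi_{\alpha_i}(z_i)$ for $\alpha\in\mathbb N_0^d$. The $\varphi_\alpha$ form an orthonormal basis of $H=H(g_1)$ [18]. Thus $f=\sum_\alpha\xi_\alpha\varphi_\alpha$, with independent standard normal coefficients

$$
\xi_\alpha=\frac1{\sqrt{\alpha!}}\,\partial^\alpha\big(e^{|z|^2/2}f\big)(0).
$$

### D.1 The upper bound

Let $\mathcal A$ be the set of multi-indices with at most $q$ nonzero entries, each at most $q$. Then $|\mathcal A|\le(1+qd)^q$. We use the design $h\mathcal A$ with a small step $h>0$. It is a shrunken version of the anchored designs of [14].

The set $\mathcal A$ is downward closed. So each $\xi_\alpha$ with $\alpha\in\mathcal A$ is the $L^4$ limit, as $h\to0$, of forward differences on this design. The conditional mean of $b_j(f,f)$ given $(\xi_\alpha)_{\alpha\in\mathcal A}$ is a quadratic polynomial in these coefficients. By the computation in Lemma A.1, its mean squared error is at most $4\sum_{\alpha\notin\mathcal A}\|B_j\varphi_\alpha\|^2$. It therefore suffices to bound this sum by $Cd^{-q}$.

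By (7) and the product structure, $\|B_j\varphi_\alpha\|^2=\prod_im_i(\alpha_i)$. Here, with $g(y,y')=e^{-(y-y')^2/2}$,

$$
m_i(l)=\mathbb E\big[\varphi_l(Z_i)\varphi_l(Z_i')\,g(Z_i,Z_i')\big]\quad(i\ne j),
$$

$$
m_j(l)=\mathbb E\big[\varphi_l'(U_j)\varphi_l'(U_j')\,\partial\partial'g(\tilde U_j,\tilde U_j')\big].
$$

The kernels $g$ and $\partial\partial'g$ are positive semidefinite and bounded by one in absolute value. Hence $0\le m_i(l)\le\mathbb E\varphi_l(Z_i)^2$ for $i\ne j$, and $0\le m_j(l)\le\mathbb E\varphi_l'(U_j)^2$. Since $\sum_l\varphi_l^2=\sum_l(\varphi_l')^2=1$, every sequence $m_i$ has sum at most one.

For $|y|\le1$ we have $\sum_{l>q}\varphi_l(y)^2\le Cy^{2q+2}$ and $\sum_{l>q}\varphi_l'(y)^2\le Cy^{2q}$. Therefore

$$
\sum_{l>q}m_i(l)\le Cd^{-q-1}\quad(i\ne j),\qquad\sum_{l>q}m_j(l)\le Cd^{-q}.
$$

For $i\ne j$, the symmetry of $Z_i$ gives

$$
m_i(1)=\mathbb E\big[e^{-Z_i^2-Z_i'^2}\,Z_iZ_i'\sinh(Z_iZ_i')\big]\le Cd^{-2}.
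$$

Combined with the tail bound for $q=1$, this yields $\sum_{l\ge1}m_i(l)\le Cd^{-2}$.

If $\alpha\notin\mathcal A$, then either at least $q$ indices $i\ne j$ have $\alpha_i\ge1$, or some entry of $\alpha$ exceeds $q$. A union bound gives

$$
\sum_{\alpha\notin\mathcal A}\|B_j\varphi_\alpha\|^2\le d^q(Cd^{-2})^q+d\cdot Cd^{-q-1}+Cd^{-q}\le Cd^{-q}.
$$

This proves part 1.

### D.2 The lower bound for all strategies

For $A\subset\{1,\dots,d\}$, write $\varphi_A(z)=e^{-|z|^2/2}\prod_{i\in A}z_i$. Let $E$ be the span of the $\varphi_A$ with $|A|=q+1$.

Two distinct sets $A,A'$ of this size differ at some index $i\ne j$. The integrand in (5) is then odd in $Z_i$, so $b_j(\varphi_A,\varphi_{A'})=0$. Thus $b_j$ is diagonal on $E$. Its entries $\beta_{j,A}$ are nonnegative, and for $j\in A$,

$$
\beta_{j,A}\ge c\prod_{i\in A\setminus\{j\}}v_i\ge cd^{-q}.
$$

Let $\Pi$ be the orthogonal projection onto $E\cap PH$, with matrix entries $\Pi_{AA'}$ in the basis $(\varphi_A)$. Its trace is at least $\dim E-n\ge\frac12\dim E$. For every design,

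$$
\|PB_jP\|_{\mathrm{HS}}^2\ge\|\Pi B_j\Pi\|_{\mathrm{HS}}^2=\sum_{A,A'}\beta_{j,A}\beta_{j,A'}\Pi_{AA'}^2\ge\sum_A\beta_{j,A}^2\Pi_{AA}^2.
$$

Summing over $j$ and applying Cauchy–Schwarz,

$$
\sum_j\|PB_jP\|_{\mathrm{HS}}^2\ge cd^{-2q}\,\frac{(\operatorname{Tr}\Pi)^2}{\dim E}\ge cd^{-2q}\binom d{q+1}\ge cd^{1-q}.
$$

Lemma A.1 gives part 2.

### D.3 Independent uniform points

We combine Lemma A.2 with the near-orthogonality of random points, as used in [6, 7]. Let $Z^1,\dots,Z^n$ be the design and put $Q=2q+4$. Consider the event

$$
\Omega=\Big\{\min_i\rho(Z^i)\ge\rho_0,\quad\sum_{i\ne l}\omega(Z^i,Z^l)^{2Q}\le\tfrac12\rho_0^{2Q}\Big\}.
$$

By (6) and Markov's inequality, its complement has probability at most $ne^{-cd}+Cn^2d^{-Q}$. This is at most $1/2$ for $d\ge d_0$.

Take

$$
K(z,z')=2e^{R^2}\rho_0^{-2Q}\,e^{-(|z|^2+|z'|^2)/2}\,\omega(z,z')^{2Q},\qquad s_j=\varphi_{\{j\}}.
$$

The kernel $K$ is a constant multiple of one term in the expansion of $g_1$, so $K\preceq Ck$. Also $\|s_j\|^2=1\le n/d$ and $\|B_js_j\|\ge b_j(s_j,s_j)\ge c$. Since $|\partial_j\partial_j'K|\le C\omega^{2Q-2}$ on $\mathcal Z^2$, we have $\mathbb EN_j^2\le Cd^{1-Q}\le n^{-2}$.

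On $\Omega$, Gershgorin's theorem applied to the matrix $(\omega(Z^i,Z^l)^{2Q})_{i,l}$ shows that the Gram matrix of $K$ is at least the identity. The minimum-norm interpolants $r_j$ of the $s_j$ then satisfy

$$
\sum_j\|r_j\|_K^2\le\sum_{i,j}s_j(Z^i)^2=\sum_i|Z^i|^2e^{-|Z^i|^2}\le n.
$$

So (8) holds on $\Omega$ with $\kappa=C$. The event $\Omega$ is independent of $f$. Taking expectations therefore gives $\sum_j\mathbb E\|PB_jf\|^2\ge cd^2/n$, and Lemma A.1 yields part 3. ∎
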